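\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\spn}{\operatorname{span}}

\title{Can the optimism of Youden's index be corrected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When diagnostic cutoffs are chosen and evaluated on the same patients, the resulting Youden index is too large on average. We ask how large this bias can be when there are many ordered diagnostic categories, and whether it can be removed. For $k$ categories, $m$ patients per category and true index $J$, we show that the bias is at most $2\sqrt{k(1+J)/m}$. The bound holds for all sample sizes and all continuous distributions, and the constant $2$ is sharp. The bias can exceed the sampling fluctuations by a factor of order $\sqrt k$, yet no correction improves the order of the worst-case error. Among stochastically ordered distributions with index at most $J_0$, the minimax risk is of exact order $\min\{J_0,\sqrt{k(1+J_0)/m}\}$ whenever $J_0\le k/(\log k)^{\kappa}$ for a fixed $\kappa>2$. In particular, the logarithmic gain that bias correction achieves for total variation distance is not available. We also give a distribution-free confidence interval whose length has the optimal order.
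\end{abstract}

\section{Introduction}

A study of a diagnostic marker usually reports cutoffs for sorting patients into categories, together with a measure of how well those cutoffs work. The index of \citet{youden}, extended to more than two ordered categories by \citet{nakas}, supplies both. \citet{syring} constructs a Gibbs posterior for the cutoffs from the empirical Youden criterion, allowing any number $k$ of categories. Here we study the optimal value of that criterion, which is the usual estimate of the index.

For example, suppose disease severity is recorded on a fine ordinal scale, with as many patients in each grade as there are grades. If the marker is unrelated to severity then its index is $0$. But its expected empirical index approaches $2$ as the number of grades increases, and $2$ is the index of a marker that separates three bands of grades without error (see Section~5). The natural response is to correct the estimate, perhaps by the bootstrap, by cross-validation, or by averaging over a Gibbs posterior with a tuned learning rate. Our question is whether any such correction can succeed.

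For two categories, nonparametric estimators of the index were studied by \citet{hsieh} and \citet{fluss}, and the bias caused by data-driven cutoffs was documented by \citet{leeflang}. We know of no work on the optimal dependence on $k$. Results for related functionals suggest that correction should help. For $L_1$ norms and total variation distance, the error of the plug-in estimator is dominated by bias, and better estimators gain a logarithmic factor; see \citet{lepski}, \citet{cai}, \citet{valiant} and \citet{jiao}. \citet{kong} give models in which the accuracy of the best classifier can be estimated from far too few observations to learn that classifier. The general lower bounds of \citet{blais} for such problems leave room for a logarithmic saving.

The closest work on the size of the bias comes from probability. For an uninformative marker, the empirical index is a rescaled longest nondecreasing subsequence of a random multiset permutation. \citet{gerin} found the asymptotic mean of that length, and a finite-sample bound for its homogeneous Poisson version. \citet{odonnell} proved related bounds for words with independent, identically distributed letters. In these models the positions of the letters carry no information, so the results do not cover informative markers.

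We prove two results. The first is a sharp finite-sample bound on the bias for every marker, which depends on the data distributions only through the index. The second is a lower bound of the same order for every estimator, with no logarithmic loss. The obstruction comes from the requirement that the cutoffs be ordered. It makes the index the weight of the best path through a noisy planar array, and we show that a good path can be hidden among decoys placed at many scales.

Section~2 defines the index, and Section~3 describes the estimators and the confidence interval. Section~4 states the results, Section~5 gives examples, and Section~6 discusses limitations. The proofs are in Appendices A and B.

\section{Youden's index in the multi-class setting}

Let $F_j$ be the distribution function of the marker in category $j=1,\dots,k$, where $k\ge2$. We assume throughout that each $F_j$ is continuous, and write $F=(F_1,\dots,F_k)$. Cutoffs
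\[
-\infty=\theta_0\le\theta_1\le\dots\le\theta_{k-1}\le\theta_k=\infty
\]
assign a patient with marker value in $(\theta_{j-1},\theta_j]$ to category $j$. With equal weights, the risk and the index are
\[
R(\theta)=\sum_{j=1}^{k-1}\{F_{j+1}(\theta_j)-F_j(\theta_j)\},\qquad J=J(F)=-\min_\theta R(\theta).
\]
Equivalently, $1+J$ is the largest attainable sum of correct classification rates,
\begin{equation}\label{eq:S}
1+J=\max_\theta\sum_{j=1}^k\{F_j(\theta_j)-F_j(\theta_{j-1})\}.
\end{equation}
Thus $0\le J\le k-1$. Let $\FF(J_0)$ be the set of $F$ that satisfy $J(F)\le J_0$ and are stochastically ordered, meaning $F_1\ge F_2\ge\dots\ge F_k$ pointwise.

\section{Robust inference on the index}

\subsection{Objective function}

We consider a case-control sample of $n=km$ independent observations, $m$ from each $F_j$. Let $R_n$ be obtained from $R$ by replacing each $F_j$ with its empirical distribution function. This is the objective function of \citet{syring}. The empirical index is
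\[
\hat J=-\min_\theta R_n(\theta),
\]
and we call $E\hat J-J$ its \emph{optimism}. By the empirical version of \eqref{eq:S},
\begin{equation}\label{eq:L}
L=m(1+\hat J)
\end{equation}
is the largest number of patients that one set of cutoffs classifies correctly. If the category labels are listed in increasing order of the marker, then $L$ is the length of the longest nondecreasing subsequence of the list.

\subsection{Corrections and interval estimates}

The Gibbs posterior with prior $\Pi$ and learning rate $\omega_n$ is proportional to $e^{-\omega_n nR_n(\theta)}\Pi(d\theta)$. The posterior mean of $-R_n(\theta)$ is at most $\hat J$, and lowering the learning rate lowers it further. So this posterior mean, with a data-driven learning rate, is one candidate for a corrected index. To cover all candidates, we let an \emph{estimator} be any function of the data and of independent randomization. It may depend on $k$, $m$ and $J_0$.

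An alternative is to allow for the optimism in an interval estimate. For $\alpha\in(0,1)$ put $u=\log(2/\alpha)$, and let $\mathcal I_\alpha$ be the set of $x\ge0$ satisfying
\begin{equation}\label{eq:CI}
\sqrt{1+\hat J}-\frac{\sqrt k+\sqrt u}{\sqrt m}\;\le\;\sqrt{1+x}\;\le\;\sqrt{1+\hat J}+\sqrt{\frac{2u}{m}}.
\end{equation}

\section{Theoretical results}

\subsection{The size of the optimism}

The first theorem requires no stochastic ordering, smoothness, or uniqueness of the optimal cutoffs.

\begin{theorem}\label{thm:upper}
\begin{itemize}
\item[a)] For every $k$, $m$ and $F$,
\[
0\le E\hat J-J\le2\sqrt{\frac{k(1+J)}{m}}\qquad\text{and}\qquad E|\hat J-J|\le3\sqrt{\frac{k(1+J)}{m}}.
\]
\item[b)] Let $m=m_k\ge1$ and $J=J_k\ge0$ be integer sequences with $k/(1+J)\to\infty$. There are stochastically ordered distributions with index $J$ for which
\[
E\hat J-J=\{2-o(1)\}\sqrt{\frac{k(1+J)}{m}}.
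\]
\item[c)] For every $k$, $m$ and $F$, the interval $\mathcal I_\alpha$ contains $J$ with probability at least $1-\alpha$.
\end{itemize}
\end{theorem}

Part a) also holds for unequal sample sizes, with $m$ the smallest of them. Indeed, $R_n$ is the conditional mean of the objective function of a random subsample with $m$ patients per category, so Jensen's inequality bounds the optimism by that of the subsample. Conditioning on the category counts then covers cohort studies with estimated proportions, provided every category is observed. Part b) is a consequence of the theorem of \citet{gerin}.

For $k\le m$, the concentration inequalities in Appendix A.4 show that $\hat J$ fluctuates about its mean on a scale of at most $\sqrt{(1+J)/m}$. The optimism in part b) is larger than this by a factor of order $\sqrt k$. One might therefore expect that accepting more variance would buy a large reduction in bias.

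\subsection{Limits of correction}

\begin{assump}\label{assump:range}
For a fixed $\kappa>2$, the bound on the index satisfies $0<J_0\le k/(\log k)^\kappa$.
\end{assump}

Define
\[
\rho=\min\Bigl\{J_0,\ \sqrt{k(1+J_0)/m}\Bigr\}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every $\kappa>2$ and $\delta\in(0,1/4]$ there is $k_0$ such that, for all $k\ge k_0$, all $m\ge1$ and all $J_0$ satisfying Assumption~\ref{assump:range}:
\begin{itemize}
\item[a)] Every estimator $\tilde J$ satisfies $\sup_{F\in\FF(J_0)}P_F\{|\tilde J-J(F)|\ge c_0\rho\}\ge\frac12-\delta$, and
\[
\frac{c_0}{4}\,\rho\;\le\;\inf_{\tilde J}\sup_{F\in\FF(J_0)}E_F|\tilde J-J(F)|\;\le\;3\rho.
\]
The upper bound is achieved by $\min(\hat J,J_0)$.
\item[b)] Suppose an interval estimate covers $J(F)$ with probability at least $1-\alpha$ for all $F\in\FF(J_0)$. Then, for some $F\in\FF(J_0)$, its length is at least $2c_0\rho$ with probability at least $1-2\alpha-\delta$.
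\end{itemize}
\end{theorem}

There are two regimes. If $\rho=J_0$, no method improves on the order of the error made by reporting zero. Otherwise the uncorrected empirical index is rate-optimal, without knowledge of $J_0$. For fixed $\alpha$ the expected length of $\mathcal I_\alpha$ is $O\{\sqrt{k(1+J)/m}+k/m\}$, by \eqref{eq:CI} and Theorem~\ref{thm:upper} a). This is $O(\rho)$ in the second regime, so the interval is rate-optimal there too.

To prove Theorem~\ref{thm:lower} we place small bumps on the functions $F_j$, each with a fixed signal-to-noise ratio. The index counts the bumps that one ordered sequence of cutoffs can visit. Planting a single path of bumps in a featureless background is not a promising approach: in the Gaussian lattice model, \citet{arias} show that a path of length $k$ can be detected as soon as its signal-to-noise ratio is much larger than $(\log k)^{-1/2}$. We instead compare two random arrangements, both with many bumps. One contains a complete path, and the other only fragments that cannot be joined efficiently.

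The arrangements are built recursively. At each step the moment-matching priors come from the dual polynomial for the OR function of \citet{spalek} and \citet{bun}. Recursive constructions have also been used in query lower bounds for grid connectivity \citep{ambainis} and for increasing subsequences \citep{newman}. What is needed here is to make the statistical distance between the two arrangements as small as $1/k$ while losing only a constant factor in path length over all the steps together.

\section{Examples}

\subsection{An uninformative marker}

Let $F_1=\dots=F_k$ and $m=k$. These are the distributions used in Theorem~\ref{thm:upper} b) for $J=0$, so $E\hat J\to2$ as $k\to\infty$, while the fluctuations of $\hat J$ vanish. Consequently, an interval centered at $\hat J$ with half-width a fixed multiple of its standard deviation has coverage tending to zero. The interval $\mathcal I_\alpha$ remains valid.

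\subsection{Refining a severity scale}

Let $F_j$ be normal with mean $\Delta(j-1)/(k-1)$ and variance $1$, so that a fixed range $\Delta>0$ of severity is divided into $k$ grades. The optimal cutoffs are the midpoints between consecutive means. With $\Phi$ the standard normal distribution function,
\[
J=(k-1)\Bigl\{2\Phi\Bigl(\frac{\Delta}{2(k-1)}\Bigr)-1\Bigr\}\le\frac{\Delta}{\sqrt{2\pi}}.
\]
Refining the scale leaves the index bounded, which motivates the class $\FF(J_0)$ with $J_0$ fixed. By Theorem~\ref{thm:lower}, the index can be estimated uniformly consistently over that class as $k\to\infty$ if and only if $n/k^2\to\infty$.

\section{Discussion}

The worst-case optimism of the empirical Youden index has the same order as the unavoidable error in estimating the index. Under Assumption~\ref{assump:range}, resampling, polynomial approximation and tuning a Gibbs posterior can improve the worst-case error by at most a constant factor.

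The lower bound has limitations. Our $c_0$ is very small and $k_0$ is very large, so it is a statement about rates and gives no numerical guidance for three or four categories. The distributions in the proof are stochastically ordered and have densities bounded by $2$, but adjacent densities cross many times. Smoothness or a monotone likelihood ratio may allow better rates. Finally, for $k/(\log k)^\kappa<J_0\le k-1$ our results determine the minimax risk only up to a power of $\log k$, through the nesting of the classes $\FF(J_0)$. We do not know whether correction improves the rate in that range.

\appendix

\section{Proof of Theorem 4.1}

\subsection{Preliminary results}

Write $S=1+J$. The first lemma changes the marker scale separately in each category.

\begin{lem}\label{lem:scale}
There are nondecreasing functions $G_1\le\dots\le G_k$ from $\mathbb R$ to $[0,S]$ such that, if $X\sim F_j$, then $G_j(X)$ has a density bounded by $1$.
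\end{lem}

\begin{proof}
Define
\[
G_j(x)=\sup\Bigl\{\sum_{l=1}^j[F_l(\theta_l)-F_l(\theta_{l-1})]:\ -\infty=\theta_0\le\dots\le\theta_j=x\Bigr\}.
\]
Then $0\le G_j\le S$ by \eqref{eq:S}. Taking $\theta_{j+1}=\theta_j$ shows $G_{j+1}\ge G_j$. Moving $\theta_j$ from $x$ to $x'>x$ shows
\[
G_j(x')-G_j(x)\ge F_j(x')-F_j(x).
\]
Hence the preimage under $G_j$ of an interval $I$ is an interval on which $F_j$ varies by at most the length of $I$. Since $F_j$ is continuous, $P\{G_j(X)\in I\}$ is at most that length.
\end{proof}

The next lemma uses the bracketing involution of \citet{lascoux}. Its probabilistic counterpart is the interchangeability of queues in series \citep{weber}.

\begin{lem}\label{lem:swap}
There is a bijection from words with $m$ ones and $p$ twos to words with $p$ ones and $m$ twos that preserves, for every $i$, the length of the longest nondecreasing subsequence of the last $i$ letters.
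\end{lem}

\begin{proof}
Read each $2$ as an opening bracket and each $1$ as a closing bracket, and match brackets in the usual way. No unmatched letter lies inside a matched pair, and the unmatched letters read $1^u2^v$ for some $u,v\ge0$.

A nondecreasing subsequence omits a letter from every pair. Conversely, cut the word just after the last unmatched $1$, or at the start if $u=0$, and keep the ones before the cut and the twos after it. This omits exactly one letter from each pair and nothing else. So the longest nondecreasing subsequence has length equal to the number of letters minus the number of pairs. The same holds for any final segment, whose pairs are the pairs of the whole word lying in that segment.

Now replace the unmatched letters by $1^v2^u$. This leaves the pairs unchanged, exchanges the numbers of ones and twos, and is its own inverse.
\end{proof}

Lemma~\ref{lem:step} bounds the contribution of one category. The auxiliary Poisson process plays the role of the sources in \citet{cator} and \citet{gerin}. Their stationarity arguments use Poisson data, and Lemma~\ref{lem:swap} lets us keep the sample size fixed.

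\begin{lem}\label{lem:step}
Let $N$ be the counting measure of $m$ independent points with density $f\le1$ on $[0,S]$. Let $B$ be an independent Poisson process of rate $\mu>m$ on $[0,S]$. For every step function $A$ on $[0,S]$,
\[
E\max_{0\le a\le b\le S}\{A(a)+N(a,b]+B(b,S]\}\le E\max_{0\le a\le S}\{A(a)+B(a,S]\}+\frac{m}{\mu-m}.
\]
\end{lem}

\begin{proof}
Write $B=B'+B''$ for independent Poisson processes with intensities $\mu f$ and $\mu(1-f)$. Put
\[
U(a)=\max_{b\ge a}\{N(a,b]+B'(b,S]\},\qquad U'(a)=\max_{b\ge a}\{B'(a,b]+N(b,S]\}.
\]
Since $B''(b,S]\le B''(a,S]$, the left side in the lemma is at most
\begin{equation}\label{eq:mid}
E\max_a\{A(a)+B''(a,S]+U(a)\}.
\end{equation}

Condition on the number $p$ of points of $B'$ and on the pooled positions of the points of $N$ and $B'$. All these points have density $f$, so every assignment of $m$ positions to $N$ is equally likely. If we label $N$ by $1$ and $B'$ by $2$, then $U(a)$ is the length of the longest nondecreasing subsequence to the right of $a$. The opposite labeling gives $U'(a)$. By Lemma~\ref{lem:swap} the processes $U$ and $U'$ have the same law. Both are independent of $B''$, so $U$ can be replaced by $U'$ in \eqref{eq:mid}. Moreover,
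\[
U'(a)\le B'(a,S]+Z,\qquad\text{where } Z=\max_b\{N(b,S]-B'(b,S]\}.
\]
It remains to show $EZ\le m/(\mu-m)$.

Given $p$, the variable $Z$ is the maximum of a uniformly random walk with $m$ up-steps and $p$ down-steps. Let $1\le r\le m$. Reflecting a walk up to its first visit to $r$ is an injection into the walks with $m-r$ up-steps and $p+r$ down-steps. Therefore
\[
P(Z\ge r\mid p)\le\binom{m+p}{m-r}\Big/\binom{m+p}{m}\le\frac{m^r\,p!}{(p+r)!}.
\]
As $p$ is Poisson with mean $\mu$, we have $E\{p!/(p+r)!\}\le\mu^{-r}$. Hence $EZ\le\sum_{r\ge1}(m/\mu)^r=m/(\mu-m)$.
\end{proof}

\subsection{Proof of Theorem 4.1 a)}

Apply $G_j$ to the observations in category $j$, and let $N_j$ be the counting measure of the transformed points. Almost surely all $n$ transformed points are distinct and positive. Define
\[
A_0=0,\qquad A_j(b)=\max_{0\le a\le b}\{A_{j-1}(a)+N_j(a,b]\}.
\]
If $x<x'$ and $j\le j'$ then $G_j(x)\le G_{j'}(x')$. So any set of patients classified correctly by some cutoffs can also be classified correctly after the transformation, and $L\le A_k(S)$.

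Let $B$ be a Poisson process of rate $\mu>m$ on $[0,S]$, independent of the data, and put
\[
v_j=E\max_{0\le b\le S}\{A_j(b)+B(b,S]\}.
\]
Then $v_0=\mu S$ and $EL\le v_k$. Lemmas~\ref{lem:scale} and~\ref{lem:step}, applied conditionally on $A_{j-1}$, give $v_j\le v_{j-1}+m/(\mu-m)$. With $\mu=m+\sqrt{km/S}$ we obtain
\begin{equation}\label{eq:EL}
EL\le\mu S+\frac{km}{\mu-m}=mS+2\sqrt{kmS}.
\end{equation}
By \eqref{eq:L} this is the upper bound on the optimism.

Let $\theta^\star$ minimize $R$ and put $Y=-R_n(\theta^\star)$. Then $\hat J\ge Y$ and $EY=J$, so the optimism is nonnegative. Also $m(1+Y)$ is a sum of independent Bernoulli variables with total mean $mS$, so $\operatorname{Var}(Y)\le S/m$. Thus
\[
E|\hat J-J|\le E(\hat J-Y)+E|Y-J|\le2\sqrt{kS/m}+\sqrt{S/m}\le3\sqrt{kS/m}.
\]
This proves part a). \qed

\subsection{Proof of Theorem 4.1 b)}

Let $\Lambda(l,m)$ be the expected length of the longest nondecreasing subsequence of a uniformly random word containing each of $l$ letters exactly $m$ times. Theorem~2 of \citet{gerin} states that, for every sequence $m=m_l$,
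\[
\Lambda(l,m)=m+\{2+o(1)\}\sqrt{lm}\qquad\text{as }l\to\infty.
\]
Since the sequence is arbitrary, the $o(1)$ term is uniform in $m$.

Split the categories into $S=1+J$ consecutive groups, of sizes $l_1,\dots,l_S\ge\lfloor k/S\rfloor$. Let $F_j$ be uniform on $[g-1,g]$ for $j$ in group $g$. These distributions are stochastically ordered, and the maximum in \eqref{eq:S} is $S$. The length $L$ is the sum of the corresponding lengths within the groups. Hence
\[
EL=\sum_{g=1}^S\Lambda(l_g,m)\ge mS+\{2-o(1)\}\sqrt{kmS},
\]
and \eqref{eq:EL} gives the reverse inequality. \qed

\subsection{Proof of Theorem 4.1 c)}

Being correctly classifiable by one set of cutoffs is a property inherited by subsets of patients. The size of the largest subset of independent observations having such a property is called a configuration function. For a configuration function $L$ with mean $M$, \citet{boucheron} prove that for $x>0$
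\[
P(L\ge M+x)\le e^{-x^2/(2M+2x/3)},\qquad P(L\le M-x)\le e^{-x^2/(2M)}.
\]
Take $x=2\sqrt{Mu}+u$ in the first inequality and $x=\sqrt{2Mu}$ in the second. With probability at least $1-2e^{-u}=1-\alpha$,
\[
\sqrt M-\sqrt{2u}\le\sqrt L\le\sqrt M+\sqrt u.
\]
Part a) gives $\sqrt{mS}\le\sqrt M\le\sqrt{mS}+\sqrt k$. Dividing by $\sqrt m$ shows that $x=J$ satisfies \eqref{eq:CI}. \qed

\section{Proof of Theorem 4.2}

\subsection{Preliminary results}

Let $\|\cdot\|$ be the total variation norm of a signed measure, normalized so that probability measures have norm $1$. Fix two probability measures $P$ and $Q$ on a common space. A \emph{noisy observation} of a random subset $\xi$ of a finite set consists of one draw for each element $v$ of that set. Given $\xi$ the draws are independent, with law $Q$ if $v\in\xi$ and law $P$ otherwise. Its law is the mixture over $\xi$.

The weights in the following lemma are those of \citet{spalek} and \citet{bun}.

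\begin{lem}\label{lem:or}
Let $t\ge1$ and $c\ge6$ be integers, and let $b=ct^2$. There are random subsets $\zeta^+$ and $\zeta^-$ of $\{1,\dots,b\}$ such that $\zeta^+$ is never empty and $\zeta^-$ is empty with probability at least $1-4/c$. Whenever $\|P-Q\|\le\eps\le1/b$, the laws of their noisy observations differ in norm by at most $(b\eps)^t$.
\end{lem}

\begin{proof}
Let $\mathcal X=\{0,1\}\cup\{ci^2:1\le i\le t\}$, and for $x\in\mathcal X$ put $\psi_x=\prod_{y\in\mathcal X\setminus\{x\}}(y-x)^{-1}$. Up to a common sign these are the divided-difference weights on $t+2$ points. So $\sum_x\psi_xq(x)=0$ for every polynomial $q$ of degree at most $t$. We have $\psi_0>0$, $\psi_1<0$ and
\[
\sum_{i=1}^t\frac{|\psi_{ci^2}|}{\psi_0}=\sum_{i=1}^t\frac{2\,(t!)^2}{(ci^2-1)\,(t-i)!\,(t+i)!}\le\sum_{i\ge1}\frac{2}{ci^2-1}\le\frac4c.
\]
The positive and negative parts of $\psi$ have equal mass. Draw $|\zeta^-|$ from the normalized positive part and $|\zeta^+|$ from the normalized negative part, and choose each set uniformly given its size. The claims about emptiness follow.

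For a fixed set $A$, the probability that a uniform set of size $x$ contains $A$ is a polynomial in $x$ of degree $|A|$. Hence $\Pr(A\subset\zeta^+)=\Pr(A\subset\zeta^-)$ whenever $|A|\le t$. Expanding $Q=P+(Q-P)$, the laws of the noisy observations are
\[
\sum_A\Pr(A\subset\zeta^\pm)\,(Q-P)^{\otimes A}\otimes P^{\otimes A^c}.
\]
Their difference has norm at most $\sum_{l>t}\binom bl\eps^l\le(b\eps)^t\sum_{l>t}1/l!\le(b\eps)^t$.
\end{proof}

A \emph{site} is a point $(s,y)\in\mathbb Z^2$. We call $s$ its \emph{stage} and $i=s+y$ its \emph{cell}. A \emph{chain} is a sequence of sites whose stages increase strictly and whose cells do not decrease. It is \emph{strict} if the cells also increase strictly. The span of a chain $C$, written $\spn(C)$, is the increase in $s+i$ from its first site to its last. Call a set of sites \emph{$g$-sparse} if every nonempty chain $C$ in it satisfies
\[
|C|\le\{\spn(C)+g\}/32.
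\]
Two sets are \emph{$g$-separated} if every site of one differs from every site of the other by at least $g$ in $s$ or in $y$. These notions are invariant under translation.

\begin{lem}\label{lem:union}
A union of pairwise $g$-separated, $g$-sparse sets is $g$-sparse.
\end{lem}

\begin{proof}
Split a chain $C$ into maximal consecutive runs $C_1,\dots,C_p$, each lying in one of the sets. In any step of a chain, $\Delta s$ and $\Delta i$ are nonnegative and $\Delta y=\Delta i-\Delta s$. So $\Delta s+\Delta i\ge\max(\Delta s,|\Delta y|)$, and each step between runs adds at least $g$ to the span. Therefore
\[
32|C|\le\sum_{l=1}^p\{\spn(C_l)+g\}\le\spn(C)+g.\qedhere
\]
\end{proof}

The next proposition is the main step. It says that the length of the longest chain cannot be estimated to within a small constant fraction from noisy observations, even though the distance between $P$ and $Q$ does not shrink with $k$.

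\begin{proposition}\label{prop:hide}
There is an absolute constant $\eps_*>0$ with the following property. For all large $k$ there are integers $K\ge k/9$ and $g\le(\log k)^{2+o(1)}$, a set of sites
\[
V\subset[0,\,3k/8-1]\times[0,\,g-1]
\]
with exactly $K$ distinct stages, and random subsets $\xi^+,\xi^-$ of $V$ such that:
\begin{enumerate}
\item[i.] $\xi^+$ always contains a strict chain of $K$ sites;
\item[ii.] with probability $1-o(1)$, every chain in $\xi^-$ has at most $K/2$ sites;
\item[iii.] if $\|P-Q\|\le\eps_*$, the laws of the noisy observations of $\xi^+$ and $\xi^-$ differ in norm by at most $1/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Let $t_*\ge9$ be an absolute constant, fixed below. Starting from $\lceil\log k\rceil$, apply the map $t\mapsto\lceil\sqrt{2t}\rceil$ for as long as the result is at least $t_*$. List the values in increasing order as $t_0<\dots<t_H=\lceil\log k\rceil$. Then
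\begin{equation}\label{eq:t}
t_*\le t_0\le t_*^2\qquad\text{and}\qquad 2t_{r+1}\le t_r^2\le3t_{r+1}\quad(r<H).
\end{equation}
It follows that $3^{2^r}\le t_r\le t_0^{2^r}$, so $H=O(\log\log\log k)$. Define
\[
c_r=2^{r+11},\quad b_r=c_rt_r^2,\quad a_r=4b_r\quad(r\le H),\qquad
\ell_r=\bigl\lceil2^{r+10}\log(a_{r+1}b_{r+1}c_{r+1})\bigr\rceil\quad(r<H).
\]
Because $2^r\le t_r$ and $t_{r+1}\le t_r^2$, each of $a_r,b_r,\ell_r$ is at most $Ct_r^3$, where $C$ does not depend on $t_*$. Fix $t_*$ so that $(Ct^3)^3\le e^t$ for all $t\ge t_*$. Then
\begin{equation}\label{eq:abl}
a_rb_r\ell_r\le e^{t_r}.
\end{equation}

Put $M_0=T_0=1$ and
\[
M_{r+1}=\ell_ra_rM_r,\qquad g_r=2^{-r}M_r,\qquad T_{r+1}=\ell_r(a_rT_r+2b_rg_r)+g_{r+1}.
\]
These are integers, and $g_{r+1}=2\ell_rb_rg_r$. Hence $T_{r+1}/M_{r+1}=T_r/M_r+2^{-r}$, which gives
\begin{equation}\label{eq:T}
T_r\le3M_r\qquad\text{for all }r.
\end{equation}
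Multiplying the inequalities $t_r^2\le3t_{r+1}$ gives $\prod_{r<H}t_r\le3^Ht_H$. Also $\ell_r=O(4^r)$, since $\log t_r=O(2^r)$. Therefore
\begin{equation}\label{eq:M}
g_H\le M_H=\prod_{r<H}4\ell_rc_rt_r^2\le2^{O(H^2)}t_H^2=(\log k)^{2+o(1)}.
\end{equation}

\emph{Step 2: construction.} We define blocks
\[
V_r\subset[0,T_r-g_r]\times[0,g_r-1],
\]
each having exactly $M_r$ distinct stages and carrying two random subsets, a \emph{high} pattern and a \emph{low} pattern. The block $V_0$ is the single site $(0,0)$. Its high pattern is $V_0$ and its low pattern is empty. Given $V_r$, we proceed as follows.
\begin{itemize}
\item A \emph{lane} consists of $a_r$ copies of $V_r$, translated by $(uT_r,0)$ for $0\le u<a_r$. In a high lane the copies carry independent high patterns, and in a low lane they carry independent low patterns.
\item A \emph{bundle} consists of $b_r$ lanes, translated by $(0,2ug_r)$ for $0\le u<b_r$. Take $\zeta^\pm$ from Lemma~\ref{lem:or} with $t=t_r$ and $c=c_r$. A high bundle draws $\zeta^+$ and a low bundle draws $\zeta^-$. The lanes indexed by the drawn set are high and the others are low, with conditionally independent patterns.
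\item The block $V_{r+1}$ consists of $\ell_r$ bundles, translated by $(u(a_rT_r+2b_rg_r),0)$ for $0\le u<\ell_r$. Its high pattern uses independent high bundles, and its low pattern uses independent low bundles.
\end{itemize}
The block $V_{r+1}$ lies in the required rectangle and has $\ell_ra_rM_r=M_{r+1}$ stages. The copies of $V_r$ inside it are pairwise $g_r$-separated.

\emph{Step 3: high patterns contain complete chains.} We show by induction that every high pattern on $V_r$ contains a strict chain of $M_r$ sites. This is clear for $r=0$. In each high bundle of $V_{r+1}$ choose a high lane, which exists because $\zeta^+$ is nonempty. Concatenate the strict chains of the copies of $V_r$ in the chosen lanes. Between consecutive copies in a lane, $s$ increases by at least $g_r$ and $y$ decreases by less than $g_r$. Between consecutive bundles, $s$ increases by at least $2b_rg_r$ and $y$ decreases by less than $2b_rg_r$. In both cases the cell increases strictly. The result is a strict chain of $M_{r+1}$ sites.

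\emph{Step 4: low patterns are usually sparse.} Let $\eta_r$ be the probability that the low pattern on $V_r$ is not $g_r$-sparse. We show by induction that
\begin{equation}\label{eq:eta}
\eta_r\le1/(a_rb_rc_r).
\end{equation}
We have $\eta_0=0$. Call a low bundle \emph{faulty} if its set $\zeta^-$ is nonempty, or if that set is empty and one of its $a_rb_r$ low patterns is not $g_r$-sparse. The low bundles in $V_{r+1}$ are faulty independently, each with probability at most
\[
4/c_r+a_rb_r\eta_r\le5/c_r\le2^{-r-8}.
\]
By Chernoff's inequality, more than $2^{-r-7}\ell_r$ of them are faulty with probability at most
\[
\exp(-2^{-r-8}\ell_r/3)\le1/(a_{r+1}b_{r+1}c_{r+1}).
\]
Suppose this event does not occur, and let $C$ be a chain in the low pattern on $V_{r+1}$. Each faulty bundle has $a_rM_r$ stages, so the faulty bundles together contain at most $2^{-r-7}M_{r+1}=g_{r+1}/64$ sites of $C$. The remaining sites form a chain of no larger span, lying in a set that is $g_r$-sparse by Lemma~\ref{lem:union}. Since $g_r\le g_{r+1}/2$,
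\[
|C|\le\frac{\spn(C)+g_r}{32}+\frac{g_{r+1}}{64}\le\frac{\spn(C)+g_{r+1}}{32}.
\]
This proves \eqref{eq:eta}.

\emph{Step 5: the noisy observations are close.} Set $\eps_*=e^{-2t_*^2}$ and suppose $\|P-Q\|\le\eps_*$. Let $\eps_r$ be the norm of the difference between the laws of the noisy observations of the high and low patterns on $V_r$. We claim that $\eps_r\le e^{-2t_r}$. This holds for $r=0$ by \eqref{eq:t}.

Suppose it holds for $r$. The observation laws of high and low lanes differ by at most $a_r\eps_r$, which is at most $1/b_r$ by \eqref{eq:abl}. Apply Lemma~\ref{lem:or} with these two laws in place of $Q$ and $P$. It shows that the observation laws of high and low bundles differ by at most $(a_rb_r\eps_r)^{t_r}$. By \eqref{eq:abl} and \eqref{eq:t},
\[
\eps_{r+1}\le\ell_r(a_rb_r\eps_r)^{t_r}\le(a_rb_r\ell_r\eps_r)^{t_r}\le e^{-t_r^2}\le e^{-2t_{r+1}}.
\]
In particular $\eps_H\le k^{-2}$.

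\emph{Step 6: assembly.} Let $q=\lfloor k/(8M_H)\rfloor$, $K=qM_H$ and $g=g_H$. By \eqref{eq:M}, $k/9\le K\le k/8$ for large $k$. Let $V$ consist of $q$ copies of $V_H$, translated by $(uT_H,0)$ for $0\le u<q$. Its stages are at most $qT_H-g\le3k/8-1$, by \eqref{eq:T}. Let $\xi^+$ use independent high patterns on these copies, and let $\xi^-$ use independent low patterns.

Property i.\ follows by concatenation, as in Step~3. Property iii.\ holds because $q\eps_H\le1/k$. For ii., Markov's inequality and \eqref{eq:eta} show that, with probability at least $1-4\eta_H=1-o(1)$, at most $q/4$ of the low patterns fail to be $g$-sparse. Those copies contain at most $K/4$ sites of any chain. Every chain $C$ in $V$ has $\spn(C)+g\le2qT_H\le6K$. The copies are $g$-separated, so by Lemma~\ref{lem:union} the sparse ones contain at most $6K/32\le K/4$ sites of $C$.
\end{proof}

\subsection{Proof of Theorem 4.2}

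Take $V$, $K$, $g$ and $\xi^\pm$ from Proposition~\ref{prop:hide}. Fix an absolute constant $\gamma\in(0,1/2]$ with $e^{16\gamma^2}-1\le\eps_*^2$, and put
\[
d=\frac{J_0}{2k},\qquad w=2d+\frac1{2k},\qquad h=\frac{\gamma\rho}{k}.
\]
Then $h\le d\le w/2$. Assumption~\ref{assump:range} and $\kappa>2$ imply $gw\to0$. Here and below, all limits as $k\to\infty$ are uniform in $m$ and $J_0$.

\emph{The distributions.} Let $F_j^0$ be uniform on $[(j-1)d,\,1+(j-1)d]$. The difference $D_j=F_j^0-F_{j+1}^0$ takes values in $[0,d]$, and equals $d$ on
\[
W_j=[jd,\ 1+(j-1)d].
\]
Let $x_i=\frac14+iw$ and $I_i=[x_i,x_{i+1}]$. Associate a site $(s,y)\in V$ with the category $j=2s+2$ and the interval $I_i$, where $i=s+y$. Then $2\le j\le k-1$. Since
\[
x_i=2sd+\tfrac14+\tfrac{s}{2k}+yw,
\]
for large $k$ we have $x_i\ge(2s+2)d$ and $x_{i+1}\le2sd+\frac7{16}+gw\le2sd+1$. That is,
\begin{equation}\label{eq:inside}
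I_i\subset W_{j-1}\cap W_j.
\end{equation}

Let $\phi_i$ be the tent function supported on $I_i$ with height $h$ at the midpoint. For $\xi\subset V$ define
\[
F_j^\xi=F_j^0+\Psi_j,\qquad\Psi_j=\sum_{(s,y)\in\xi:\ 2s+2=j}\phi_{s+y}.
\]
The tents in $\Psi_j$ have supports with disjoint interiors, contained in the support of $F_j^0$, and their slopes have absolute value $2h/w\le1$. So $F_j^\xi$ is a distribution function with density at most $2$. Only even categories are perturbed, and \eqref{eq:inside} together with $h\le d$ shows that $F^\xi$ is stochastically ordered.

\emph{The index.} Under $F^\xi$,
\[
-R(\theta)=\sum_{j=1}^{k-1}D_j(\theta_j)+\sum_{j=2}^{k-1}\{\Psi_j(\theta_j)-\Psi_j(\theta_{j-1})\}.
\]
If $\Psi_j(\theta_j)>0$, then $\theta_j$ is interior to the interval of a site of $\xi$ with category $j$. Because the cutoffs are ordered, these sites form a chain. Hence
\begin{equation}\label{eq:Jup}
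J(F^\xi)\le(k-1)d+h\max\{|C|:C\text{ is a chain in }\xi\}.
\end{equation}
In particular $J(F^\xi)\le kd+hK\le J_0$, so $F^\xi\in\FF(J_0)$ for every $\xi\subset V$.

Conversely, suppose $\xi$ contains a strict chain of $K$ sites. For each of its sites, with category $j$ and cell $i$, set $\theta_{j-1}=x_i$ and $\theta_j=x_i+w/2$. The assigned cutoffs are increasing, and each assigned $\theta_l$ lies in $W_l$ by \eqref{eq:inside}. Define the remaining cutoffs successively by $\theta_l=\max(\theta_{l-1},ld)$. Both endpoints of $W_l$ increase with $l$, so the whole vector is ordered and $\theta_l\in W_l$ for $1\le l\le k-1$. The chain uses every stage of $V$, and $\Psi_j(\theta_j)-\Psi_j(\theta_{j-1})=h$ for each of its categories. So $-R(\theta)=(k-1)d+hK$.

Put $J^+=(k-1)d+hK$ and $J^-=J^+-hK/2$. By \eqref{eq:Jup} and Proposition~\ref{prop:hide},
\begin{equation}\label{eq:sep}
J(F^{\xi^+})=J^+\ \text{ always},\qquad J(F^{\xi^-})\le J^-\ \text{ with probability }1-o(1).
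\end{equation}
Since $K\ge k/9$, we have $J^+-J^-\ge2c_0\rho$ with $c_0=\gamma/36$.

\emph{The data.} Let
\[
\lambda=2\max\{m,\ k(1+J_0)/J_0^2\},\qquad\text{so that}\qquad\lambda\rho^2=2k(1+J_0).
\]
Suppose first that each category has an independent Poisson number of observations with mean $\lambda$. Given $\xi$, the observations belonging to different pairs of category and interval are then independent Poisson processes. Those not associated with a site of $V$ have a law that does not depend on $\xi$.

For a site of $V$, translate its interval to $[0,w]$. If the site is not in $\xi$, its process has intensity $\lambda$; call this law $P$. If the site is in $\xi$, the intensity is $\lambda(1+2h/w)$ on the first half and $\lambda(1-2h/w)$ on the second; call this law $Q$. The chi-squared divergence between these Poisson laws gives
\[
\|P-Q\|^2\le\chi^2(Q,P)=\exp(4\lambda h^2/w)-1\le e^{16\gamma^2}-1\le\eps_*^2,
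\]
where we used $w\ge(1+J_0)/(2k)$. By Proposition~\ref{prop:hide} iii., the laws of the Poisson data, mixed over $\xi^+$ and over $\xi^-$, differ in norm by at most $1/k$.

We now return to fixed sample sizes. Since $\lambda\ge2m$ and $\lambda\ge2k/J_0\ge2(\log k)^2$, the probability $\pi$ that some category has fewer than $m$ observations is at most $ke^{-\lambda/8}=o(1)$. The counts are independent of $\xi$. When all counts are at least $m$, select $m$ observations at random from each category, and otherwise output a fixed symbol. Conditional on the former event, the output is a case-control sample from $F^\xi$. This randomized map cannot increase total variation. So the laws $\mathbb P^\pm$ of the case-control data, mixed over $\xi^\pm$, satisfy
\begin{equation}\label{eq:close}
\|\mathbb P^+-\mathbb P^-\|\le\frac{1}{k(1-\pi)}=o(1).
\end{equation}

\emph{Conclusion.} For an estimator $\tilde J$, let $\mathcal E$ be the event $\{\tilde J>(J^++J^-)/2\}$. By \eqref{eq:close}, $\mathbb P^+(\mathcal E^c)+\mathbb P^-(\mathcal E)\ge1-o(1)$. By \eqref{eq:sep}, the estimation error is at least $c_0\rho$ on $\mathcal E^c$ under the first mixture. It is at least $c_0\rho$ on $\mathcal E$ under the second, outside an event of probability $o(1)$. Hence some $F\in\FF(J_0)$ has
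\[
P_F\{|\tilde J-J(F)|\ge c_0\rho\}\ge\tfrac12-o(1),
\]
which proves both lower bounds in a). For the upper bound, the error of $\min(\hat J,J_0)$ is at most $\min(J_0,|\hat J-J|)$. Its expectation is at most $3\rho$ by Theorem~\ref{thm:upper} a).

For b), the coverage assumption and \eqref{eq:sep} show that the upper endpoint of the interval is at least $J^+$ with $\mathbb P^+$-probability at least $1-\alpha$. They also show that the lower endpoint is at most $J^-$ with $\mathbb P^-$-probability at least $1-\alpha-o(1)$, and by \eqref{eq:close} the same holds under $\mathbb P^+$. So the length is at least $J^+-J^-\ge2c_0\rho$ with $\mathbb P^+$-probability at least $1-2\alpha-o(1)$. The same bound therefore holds under some $F\in\FF(J_0)$. \qed

\end{document}
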